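# A Short Proof of Strong Polynomiality for Uncapacitated Concave Cost Flows with Fixed Numbers of Sources and Nonlinear Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Tuy, Ghannadan, Migdalas and Värbrand on uncapacitated minimum cost flows with a fixed number $h$ of sources and a fixed number $k$ of concave nondecreasing arc costs, all other costs being linear and nonnegative. In a network with $r$ nodes, $n$ arcs and $m$ sinks, an optimal flow is found with $O(r\log r+n+m^{h+k})$ elementary operations and $O(m^{h+k-1})$ evaluations of the nonlinear costs. After a shortest path reduction, the proof consists of one exchange argument and a recursion over the sinks.

**Key words:** Concave cost network flow, strongly polynomial algorithm, signature, dynamic programming.

## 1. Introduction

We consider the following case of the minimum concave cost network flow problem.

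A directed graph $G$ has $r$ nodes and $n$ uncapacitated arcs $a_1,\dots,a_n$. Each node has a *demand*, and the demands sum to zero. There are $h\ge1$ nodes of negative demand, the *sources*, and $m\ge1$ nodes of positive demand, the *sinks*. A flow $x\in R^n_+$ is *feasible* if inflow minus outflow equals the demand at every node. We assume that a feasible flow exists.

For $i\le k$, the cost on $a_i$ is a concave nondecreasing function $g_i:R_+\to R_+$ with $g_i(0)=0$. It is accessed by evaluation and may jump at $0$. For $i>k$, the arc $a_i$ has a unit cost $c_i\ge0$. The problem reads

$$FP(h;k):\qquad \text{minimize}\quad \sum_{i=1}^k g_i(x_i)+\sum_{i=k+1}^n c_ix_i\quad\text{over all feasible flows }x.$$

These are the assumptions of [14]. Throughout, $h$ and $k$ are fixed, the constants in $O(\cdot)$ depend on them, and

$$p=h+k.$$

Guisewite and Pardalos [7] solved $FP(1;1)$ in polynomial time, and Klinz and Tuy [8] did so in strongly polynomial time. The theorem for all fixed $h,k$ is due to Tuy, Ghannadan, Migdalas and Värbrand [14, Theorem 2]. Their proof enumerates the linearity cells of a parametric transportation problem and then the vertices of each cell. It relies on a correspondence, developed in [15], between cells, dual feasible spanning trees and certain subtrees, and it removes degeneracy by perturbing the costs. Tuy [13] later revisited the single source case (we have not been able to consult that paper).

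Two techniques used for related problems could also be adapted to this one. The edge-direction method of Onn and Rothblum [9] enumerates the vertices of a zonotope and solves a linear problem for each. In fair division, the supports of efficient allocations are enumerated by combining threshold rules for all pairs of agents, which gives an exponent quadratic in the number of agents [4, 11].

The proof below needs no duality, parametric analysis, geometric enumeration or linear programming subroutine. We take the arcs by which an optimal flow enters the sinks, forget the true demands, and let every sink draw the same amount, divided equally among its arcs. The amounts then drawn from the suppliers form a vector of $p$ small integers, the *signature*. With ties broken consistently, the optimal choice of arcs is the cheapest choice having its signature. It therefore suffices to keep one choice for each signature.

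Several ingredients are borrowed. The reduced network and its notation come from [14]. The idea of identifying a transportation tree by a vector of counts, and the word "signature", are Balinski's [2]; see also Postnikov [10, Section 12]. The exchange argument is a form of the classical principle that optimality of a transportation plan depends only on its support [5]. The recursion is ordinary dynamic programming [3]. What we add is the equal division, which lets these ideas apply directly to the support of a concave optimum. We know of no earlier proof of the theorem along these lines.

Only three textbook facts are used without proof.

* **(A)** A nonnegative flow is a sum of nonnegative flows on directed cycles and directed paths, each path leading from a node of positive net outflow to a node of positive net inflow [1, Chapter 3].
* **(B)** For nonnegative lengths, a tree of shortest paths from a given node can be computed in $O(r\log r+n)$ operations [6].
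* **(C)** A nonempty polyhedron $\{z\ge0: Az=d\}$ has a finite nonempty set of vertices, and each of its points is a convex combination of vertices plus a nonnegative vector [12, Chapter 8].

Section 2 reduces the network and singles out one optimal flow. Section 3 contains the exchange argument, and Section 4 the algorithm and the theorem. Section 5 compares the two proofs.

## 2. The Reduced Network

As in [14], the arcs $a_1,\dots,a_k$ are *black*, the others are *white*, and the unit cost of a white arc is its *length*. Replace each black arc $a_i=(v,w)$ by a path $v\to W_i\to F_i\to w$ through two new nodes. The middle arc is black with cost $g_i$, and the outer arcs are white with length $0$. This does not change the problem, and we continue to write $G$ for the network. Name the sources $F_{k+1},\dots,F_p$ and the sinks $W_{k+1},\dots,W_{k+m}$. We refer to $W_{k+j}$ as *sink $j$*.

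The *reduced network* $G^*$ consists of the nodes $F_i$ and $W_j$ with their demands, the black arcs, and a white arc $(F_i,W_j)$ whenever $G$ has a directed path of white arcs from $F_i$ to $W_j$. The length of this arc is that of a shortest such path.

**PROPOSITION 1.** *Every feasible flow in $G$ gives a feasible flow in $G^*$ of no greater cost. Every feasible flow in $G^*$ can be converted into a feasible flow in $G$ of equal cost. Constructing $G^*$ and converting one flow take $O(r\log r+n)$ operations.*

*Proof.* The white part of a feasible flow in $G$ has positive net outflow only at nodes $F_i$, and positive net inflow only at nodes $W_j$. Decompose it by (A), discard the cycles, and move the flow on each path to the white arc of $G^*$ with the same ends. Leave the black arcs unchanged. The result is feasible in $G^*$, and the cost has not increased.

Conversely, sending the flow on each white arc of $G^*$ along its shortest path in $G$ preserves feasibility and cost.

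The network $G^*$ is obtained from $p$ shortest path trees, computed by (B). To convert a flow, accumulate the amounts in each tree from the leaves to the root, which takes $O(r)$ operations per tree. □

From now on we work in $G^*$, which has $O(m)$ nodes and arcs. A sink is entered by at most $p$ arcs, all white and all coming from $F_1,\dots,F_p$. An arc that does not enter a sink is called *inner*. There are at most $k+pk$ inner arcs.

List the arcs in a fixed order: first those entering sink $m$, then those entering sink $m-1$, and so on, with the inner arcs last. For a nonnegative vector $z$ indexed in this order, let $C(z)$ be its cost, and define its *key* by

$$\Phi(z)=(C(z),\,z).$$

Keys are compared in the lexicographic order $\prec$. Thus cost is compared first, and distinct vectors have distinct keys. A set of arcs is a *forest* if it contains no cycle when directions are ignored; two opposite arcs count as a cycle.

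**PROPOSITION 2.** *There is a feasible flow $z^*$ in $G^*$ with smallest key. It is optimal, and its support is a forest.*

*Proof.* Let $z^*$ have the smallest key among the vertices of the polyhedron of feasible flows. By (C), any feasible $z$ satisfies $z\ge\sum_v\lambda_vv$ for some convex combination of vertices $v$. Each component of $\Phi$ is nondecreasing and concave, so $\Phi(z)\ge\sum_v\lambda_v\Phi(v)$ componentwise. Lexicographic inequalities are preserved by convex combinations, and hence

$$\Phi(z)\succeq\sum_v\lambda_v\Phi(v)\succeq\Phi(z^*).$$

In particular $C(z)\ge C(z^*)$. If the support of $z^*$ contained a cycle, we could push a small amount around it in either direction. Then $z^*$ would be the midpoint of two distinct feasible flows, and so not a vertex. □

## 3. Patterns and Signatures

For $0\le j\le m$, a *$j$-pattern* is a set $S$ of arcs entering sinks $1,\dots,j$, with at least one arc entering each of them.

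Let each of these sinks draw $p!$ units, divided equally among its arcs in $S$, and put $0$ on all arcs outside $S$. Call the resulting vector $y^S$. Its support is $S$, and it is integral because at most $p$ arcs enter a sink. It need not be a feasible flow. The *key* of $S$ is $\Phi(y^S)$, and the *signature* of $S$ is

$$\sigma(S)=(\sigma_1,\dots,\sigma_p),\qquad \sigma_i=\sum_{a\text{ leaving }F_i}y^S_a .$$

The $\sigma_i$ are nonnegative integers with sum $p!\,j$. For each $j$, the number of signatures is therefore at most

$$(p!\,m+1)^{p-1}=O(m^{p-1}). \tag{1}$$

Let $S_j^*$ be the set of arcs that enter sinks $1,\dots,j$ and carry positive flow in $z^*$. Since sinks have positive demands, $S_j^*$ is a $j$-pattern.

**PROPOSITION 3.** *The key of $S_j^*$ is smaller than the key of every other $j$-pattern with the same signature.*

*Proof.* Let $S$ be another such pattern, and put

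$$\delta=y^S-y^{S_j^*}\neq0.$$

The two vectors on the right deliver the same amount to each sink, take the same amount from each $F_i$, and vanish on the inner arcs. Hence $\delta$ has zero net inflow at every node. Moreover, $\delta$ can be negative only on $S_j^*$, where $z^*$ is positive. So for small $\varepsilon>0$, the vector $z^*+\varepsilon\delta$ is a feasible flow different from $z^*$.

Both patterns consist of white arcs, on which the cost is linear. By Proposition 2,

$$0\prec\Phi(z^*+\varepsilon\delta)-\Phi(z^*)=\varepsilon\bigl(\Phi(y^S)-\Phi(y^{S_j^*})\bigr).\qquad\square$$

## 4. Algorithm for General $FP(h;k)$

Proposition 3 allows us to build patterns one sink at a time, keeping only one for each signature.

**ALGORITHM.**

1. Construct $G^*$ and set $L_0=\{\emptyset\}$.
2. For $j=1,\dots,m$, form all patterns $S\cup E$, where $S\in L_{j-1}$ and $E$ is a nonempty set of arcs entering sink $j$. For each signature that occurs, keep the pattern with smallest key. The patterns kept form $L_j$.
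3. For every $S\in L_m$ and every set $I$ of inner arcs such that $S\cup I$ is a forest, compute the feasible flow vanishing outside $S\cup I$, if there is one, and evaluate its cost.
4. Convert the cheapest flow found into a flow in $G$.

**THEOREM.** *For fixed $h$ and $k$, and under the assumptions of Section 1, the Algorithm solves $FP(h;k)$ with $O(r\log r+n+m^{h+k})$ elementary operations and $O(m^{h+k-1})$ evaluations of the functions $g_1,\dots,g_k$.*

*Proof.* We show by induction that $S_j^*\in L_j$. This is clear for $j=0$. If $S_{j-1}^*\in L_{j-1}$, then $S_j^*$ is among the patterns formed at stage $j$, and by Proposition 3 it is kept.

The support of $z^*$ consists of $S_m^*$ and some inner arcs, and it is a forest by Proposition 2. It is therefore examined in Step 3. A forest carries at most one feasible flow: the equation at a leaf determines the flow on its arc, after which we delete the leaf, update its neighbour's demand, and repeat. So Step 3 finds $z^*$. Every flow it finds is feasible, hence the cheapest is optimal in $G^*$. By Proposition 1, the output is optimal in $G$.

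It remains to count operations. Step 1 and the conversion in Step 4 are covered by Proposition 1.

By (1), each stage of Step 2 forms at most $2^p|L_{j-1}|=O(m^{p-1})$ patterns. Represent $S\cup E$ by a pointer to $S$, the set $E$, the signature and the cost $C(y^{S\cup E})$. This record is obtained from that of $S$ in constant time. Keep the best records in an array indexed by the first $p-1$ entries of the signature.

Comparisons also take constant time. Indeed, two distinct patterns $S\cup E$ and $S'\cup E'$ with the same signature have $E\ne E'$, because $L_{j-1}$ contains at most one pattern of each signature. If their costs tie, our ordering of the arcs means that $E$ and $E'$ alone decide the comparison. The $m$ stages thus take $O(m^p)$ operations, and no $g_i$ is evaluated.

Step 3 examines at most $2^{k+pk}|L_m|=O(m^{p-1})$ arc sets. For each of them, testing for a forest, deleting leaves, checking feasibility and computing the cost take $O(m)$ operations and at most $k$ evaluations. The stated bounds follow. □

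*Remarks.* (i) This is Theorem 2 of [14] with explicit polynomials. It includes the case $\min\{h,k\}=1$, treated separately in Theorem 1 of that paper.

(ii) The flow values in Step 3 are signed sums of demands. The costs in Step 2 are sums of $O(m)$ path lengths with integer coefficients at most $p!$. For rational data, all numbers therefore have size polynomial in the size of the input and of the values returned for the $g_i$. Thus the algorithm is strongly polynomial relative to these evaluations.

(iii) Separability of the nonlinear cost was never used. The same proof applies when $\sum_{i\le k} g_i(x_i)$ is replaced by any concave nondecreasing function $g(x_1,\dots,x_k)$ on $R_+^k$ with $g(0)=0$.

## 5. Conclusion

The proof above and the one in [14] share the shortest path reduction. The remainder of the earlier proof, including the results imported from [15], is replaced here by the extreme point argument of Proposition 2, the count (1) and the exchange in Proposition 3. Degenerate instances need no separate treatment, because the key breaks all ties. The simplification does not increase the exponent: we evaluate $O(m^{h+k-1})$ candidate flows, which is the order of the number of cells enumerated in [14].
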